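# Criteria and Algorithms for Certifying Confounded, Pure and Direct Edges in Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed edge of a Maximal Ancestral Graph (MAG) can be labeled pure-causal or possibly-confounded, and direct-causal or possibly-indirect. These labels cannot be improved using the graph alone. We ask which of the two "possibly" labels can be resolved by the observational distribution, with no assumption on the causal mechanisms. We give necessary and sufficient graphical conditions for some distribution to prove that an edge is confounded, that it is unconfounded, or that it is direct. Each conclusion can be reached for edges that the graph leaves undecided, and all conditions can be checked in polynomial time. We also decide observational equivalence among the maximal latent-variable DAGs of any MAG. This determines the MAGs for which a single such DAG generates the distributions of all the others.

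## 1 Introduction

A MAG records the conditional independencies and ancestral relations of a causal DAG with latent variables (Richardson and Spirtes, 2002). The DAGs that share a MAG are its *extensions*. They may disagree on whether the end-points of an edge $x\to y$ have a latent common cause, and on whether $x$ acts on $y$ directly. Building on (Zhang, 2008), Borboudakis, Triantafillou and Tsamardinos (2012) identify the edges that are unconfounded in all extensions (**pure-causal**) and those that are present in all extensions (**direct-causal**). The other edges are **possibly-confounded** and **possibly-indirect**, respectively. For going further, they point to assumptions on functional form and noise.

However, extensions of one MAG need not generate the same distributions, since latent variables impose inequality constraints. The data might therefore settle a label without such assumptions. For which edges can this happen? We give a complete answer.

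* A distribution can prove that $x$ and $y$ have a latent common cause exactly when the edge is possibly-confounded and a certain bi-directed path, a *relay*, starts at $x$ (Theorem 1).
* A distribution can prove that a possibly-confounded edge is unconfounded exactly when the edge is *witnessed* and *contested* (Theorem 3). It does so by proving the presence of competing confounders.
* Unless the edge is the only directed path from $x$ to $y$, it can be proved direct exactly when it can be proved unconfounded. No edge can be proved indirect (Theorem 4).

Graph-only criteria have recently been extended to selection bias (Chen and Mooij, 2026). On the distributional side, Evans (2012) shows that a missing edge has testable consequences when its end-points are *assumed* to share no latent parent. Steudel and Ay (2015) infer common ancestors from information inequalities. Sufficient rules for two latent-variable DAGs to generate the same distributions appear in (Henson et al., 2014; Evans, 2016; Ansanelli et al., 2025). The last of these works settles the comparison for three observed variables, and partly for four. Theorem 2 settles it for the maximal extensions of a MAG of any size.

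## 2 Background

Throughout, $M$ is a given MAG without selection variables, with vertex set $V$, $n$ vertices and $m$ edges. Lower-case letters denote vertices and their variables. We write $a<b$ if $a$ is a proper ancestor of $b$. Vertices joined by $\leftrightarrow$ are *siblings*, and neither is an ancestor of the other. The operators $\mathrm{pa}$, $\mathrm{sib}$ and $\mathrm{an}$ refer to $M$ and act on sets by union, with $a\in\mathrm{an}(a)$.

A path is *inducing* if each of its observed interior vertices is a collider and each collider is an ancestor of an end-point. Maximality means that no inducing path of $M$ joins non-adjacent vertices. A DAG is an *extension* of $M$ if it has the same ancestor relation on $V$ and its inducing paths join exactly the adjacent pairs of $M$.

We take latent variables to be roots. This standard reduction preserves the MAG and the observed distributions (Evans, 2016). A directed path through latent variables thus counts as an edge. Noise terms count as latent variables, so every vertex has a latent parent.

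A DAG *generates* a distribution on $V$ if that distribution arises from independent latent variables, with each observed variable a function (its *mechanism*) of its parents. Observed state spaces are finite and of arbitrary size. We say that $G'$ *dominates* $G$ if it generates every distribution that $G$ does.

We use three published results.

* **(F1)** An edge $x\to y$ is pure-causal if and only if $M$ has a path $u_0*\!\!\to u_1\leftrightarrow\dots\leftrightarrow u_r=x$, $r\ge1$, with $u_1,\dots,u_r\in\mathrm{pa}(y)$ and $u_0$ not adjacent to $y$ (Zhang, 2008). All such edges can be found in $O(nm)$ time (Borboudakis et al., 2012).
* **(F2)** For fixed observed state spaces, latent state spaces of bounded finite size suffice, so a DAG generates a compact set of distributions (Rosset et al., 2018, with observed parents treated as inputs).
* **(F3)** For finite state spaces of size at least two, almost all parameter values of a DAG give a distribution faithful to it (Meek, 1995).

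## 3 Problem Definition

In an extension, the edge $x\to y$ of $M$ is *confounded* if $x$ and $y$ share a latent parent, and *pure* otherwise. It is *direct* if the extension contains it, and *indirect* otherwise.

**Definition 1** (Certifiability)**.** One of these four properties is *certifiable* if there is a distribution $P$, generated by some extension, such that every extension generating $P$ has the property.

**Problem 1.** For every directed edge of $M$, determine which of the four properties are certifiable.

**Problem 2.** Determine whether $M$ has a *universal* extension, one that dominates all the others.

**Lemma 1.** *A property is certifiable if and only if there is an extension $G$ such that all extensions dominating $G$ have it. In that case $P$ can be chosen strictly positive and faithful to $M$, with a neighborhood in which no distribution is generated by an extension lacking the property.*

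*Proof.* Given $P$, take any extension $G$ that generates it.

Conversely, there are finitely many extensions once latent variables with equal sets of children are merged. For each $G'$ lacking the property, choose a distribution generated by $G$ and not by $G'$. Take their independent product, so that each variable becomes a tuple. Then $G$ generates the product and no such $G'$ does. By (F2) the second statement holds on a neighborhood. By (F3), a small perturbation of the parameters of $G$ gives positivity and faithfulness. □

## 4 Patterns of Confounding

We first describe the extensions of $M$ combinatorially. The following relation is modeled on the bi-directed edges of an inducing path graph (Spirtes et al., 2000).

**Definition 2** (Pattern)**.** Let $\sim$ be a symmetric irreflexive relation on $V$. Call $a$ and $b$ *linked* if $a\sim b$, and let $N[a]$ consist of $a$ and the vertices linked to it. The relation is a *pattern* if:

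* **(P1)** siblings are linked, and linked vertices are adjacent in $M$;
* **(P2)** if $w\sim y$ and $w<y$, then $N[w]\subseteq N[y]$ and $\mathrm{pa}(w)\subseteq\mathrm{pa}(y)$.

The sibling relation is the smallest pattern. A pattern is *maximal* if no other pattern contains it.

A DAG *respects* $\sim$ if its edges within $V$ are edges of $M$ and the children of each latent variable are pairwise linked. Let $G[\sim]$ have all directed edges of $M$ and one latent variable for each maximal clique of $\sim$. It dominates every DAG that respects $\sim$.

**Lemma 2.**

*(a) Every extension respects some pattern.*

*(b) Let $\sim$ be a pattern and let $a=c_0,\dots,c_r=b$ be distinct vertices of $\mathrm{an}(\{a,b\})$. If consecutive vertices are linked, then $a\sim b$. If the first step is instead an edge $a\to c_1$, then $a\to b$.*

*(c) Suppose a DAG respects a pattern, has the ancestor relation of $M$, and joins each adjacent pair of $M$ by an edge or a common latent parent. Then it is an extension. In particular, $G[\sim]$ is an extension.*

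*Proof.* (a) Link two vertices if the extension has an inducing path into both. An inducing path out of $a$ makes $a$ an ancestor of the other end-point, which gives (P1).

Let $w\sim y$ with $w<y$, and let $u\ne y$ satisfy $u\sim w$ or $u\to w$. There is an inducing path from $u$ into $w$. Append the path from $w$ to $y$ and remove loops. The result is inducing, and shows $u\sim y$ or $u\to y$, respectively.

(b) For the first statement, use induction on $r$, and let $r\ge2$. An interior vertex that is an ancestor of one of its two neighbors can be deleted, by (P2). Suppose there is none. Then $a<b$ is impossible, as it gives $c_{r-1}<b$. So is $a<c_1$, as it gives $a<b$. The same holds at the other end. Hence all steps are bi-directed edges, and they form an inducing path of $M$. By maximality, $a\leftrightarrow b$.

For the second statement, with $r\ge2$, all the vertices are ancestors of $b$. Hence $c_1\sim b$, and (P2) applies.

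(c) Up to reversal, the observed vertices of an inducing path form a sequence as in (b), since a path out of both end-points would imply a cycle. So inducing paths join only adjacent pairs. □

Thus every extension is dominated by a *maximal extension*, meaning $G[\sim]$ for a maximal pattern. Call two vertices *linkable* if some pattern links them. By Lemma 2, this means that they are siblings or are joined by a possibly-confounded edge.

**Definition 3** (Block)**.** The *block* $K$ of a possibly-confounded edge $x\to y$ is the set of vertices reachable from $x$ by bi-directed paths inside $\mathrm{pa}(y)$. Put $S(K)=\mathrm{sib}(K)\setminus K$. The *clients* of $K$ are the members of
$$T(K)=\{z: K\cup\mathrm{pa}(K)\subseteq\mathrm{pa}(z),\ S(K)\subseteq\mathrm{sib}(z)\}.$$

Applying (P2) along $K$, in a pattern with $x\sim y$, shows that $y\in T(K)$. In the same way, a client linked to one vertex of $K$ is linked to all of $K$.

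For a pattern and a set $C$, let $D(C)$ consist of the vertices $u$ with $u\le c$ and $u\in N[c]$ for some $c\in C$. By (P2), $D=D(C)$ contains the linked ancestors of each of its members, and
$$N[D]=N[C],\qquad D\cup\mathrm{pa}(D)=C\cup\mathrm{pa}(C).\tag{1}$$

**Lemma 3.** *Let $D$ be any set with $D\cup\mathrm{pa}(D)\subseteq\mathrm{pa}(y)$ and $N[D]\subseteq D\cup N[y]$. Put $U=\{z\in N[y]:z\ge y\}$. Adding all links between $D$ and $U$ gives a pattern.*

*Proof.* Write $N'$ for the new neighborhoods. Each $z\in U$ has $\mathrm{pa}(y)\subseteq\mathrm{pa}(z)$ and $D\cup N[y]\subseteq N'[z]$. This gives (P1), and (P2) for the pairs in $D\times U$.

Consider an old link $w\sim z$ with $w<z$. If $w\in U$, then $z\in U$, so $D\subseteq N'[z]$. If $w\in D$, then $z\in D\cup N[y]$, so $U\subseteq N'[z]$. Otherwise $w$ has no new links. □

**Lemma 4.** *Let $\sim$ be a pattern, $K$ a block, $D=D(K)$, and $R$ the set of clients linked to $K$.*

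*(a) Deleting all links between $D$ and $R$ gives a pattern. We call this **releasing** $K$.*

*(b) If $y\in T(K)$ and $R\subseteq N[y]$, then a pattern containing $\sim$ links $y$ to $K$. Each newly linked client $z$ has $N[y]\subseteq N[z]$.*

*Proof.* Let $b\in N[K]\setminus(D\cup R)$. We claim that some $s\in S(K)$ has $s\le b$ and $s\in N[b]$. This is clear if $b\in S(K)$. Otherwise every vertex of $K$ linked to $b$ is a parent of $b$. Applying (P2) along $K$ gives $K\cup\mathrm{pa}(K)\subseteq\mathrm{pa}(b)$ and $S(K)\subseteq N[b]$. No member of $S(K)$ descends from $b$, and $b$ is not a client, so some member is a parent of $b$.

Since $s$ is a sibling of every client, $b$ is linked to every client and is an ancestor of none. With (1) and Lemma 3, this proves (b).

For (a), only directed edges of $M$ are unlinked. Suppose a surviving link $w\sim z$, $w<z$, violates (P2), because $u\sim w$ survives and $u\sim z$ does not. If $z\in D$ and $u\in R$, then $w\in D$, so $u\sim w$ was deleted. If $z\in R$ and $u\in D$, then $w\in N[K]$ is an ancestor of a client, so $w\in D\cup R$. One of the two surviving links was then deleted. Both cases are contradictory. □

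Applied to the smallest pattern, (b) shows that every edge from $K$ to a client is possibly-confounded, with block $K$. It also gives:

> **(∗)** If a maximal pattern does not link a client $y$ to $K$, then it links to $K$ a client $z\ne y$ with $z\not\sim y$.

**Lemma 5.** *Let $E$ be a set of linkable pairs. Suppose that whenever two directed edges in $E$ have the same block and different heads, the pair of heads is in $E$. From any maximal pattern we can reach one containing $E$ by finitely many steps of this form: release the block of an unlinked edge of $E$, then enlarge the result to a maximal pattern.*

*Proof.* Fix a topological order. The *height* of a block is the position of its last vertex. Choose an unlinked edge of $E$ whose block $K$ is highest, and let $Q$ be the set of heads of edges of $E$ with block $K$.

Every pair in $Q$ is in $E$, and is bi-directed or has a higher block. So $Q$ is a clique, and remains one when $K$ is released. Now link the members of $Q$ to $K$ one at a time. Lemma 4(b) applies each time, since every linked client $z$ has $Q\subseteq N[z]$. Then enlarge to a maximal pattern.

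Suppose a link of $E$ was lost. It is an edge $d\to z$ with $z\in T(K)$ and $d\notin K$, where $d<k$ and $d\sim k$ for some $k\in K$. Let $K'$ be its block. A sibling of $d$ in $K'$ is linked to $k$ by (P2). It is not a descendant of $k$. Nor is it a sibling of $k$, since $K$ and $K'$ are different components of $\mathrm{pa}(z)$. So it is a linked ancestor of $k$, and by induction so is all of $K'$.

Each step therefore replaces at least one missing link by missing links of smaller height, and the process ends. □

**Definition 4** (Contested edge)**.** A vertex $a$ is *free in* a set $W\ni a$ if it is linkable with every other member of $W$, and any two of its descendants in $W$ are linkable. A possibly-confounded edge $x\to y$ with block $K$ is *contested* if $y$ is not free in $T(K)$.

**Lemma 6.**

*(a) Let $W$ be a set of the form $\mathrm{sib}(v)$ or $T(K)$. If $a$ is free in $W$, then $W\subseteq N[a]$ in every maximal pattern.*

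*(b) A possibly-confounded edge is contested if and only if some maximal pattern does not link it.*

*Proof.* (a) First, if $p\to q$ is a possibly-confounded edge inside $W$, with block $K'$, then $T(K')\subseteq W$. For $W=\mathrm{sib}(v)$, this holds because $v\in S(K')$. For $W=T(K)$, it holds because $K\cup\mathrm{pa}(K)\subseteq\mathrm{pa}(p)$ and $S(K)\subseteq S(K')$.

Next, put $F=\{z\in W:z\ge a\}$. Any distinct $z\in F$ and $u\in W$ are linkable. This is assumed if $z=a$ or $u\in F$. Otherwise Lemma 5 gives a pattern with $u\sim a$ and $a\sim z$, as these pairs have no common block. Then (P2) gives $u\sim z$.

Suppose a maximal pattern leaves such a pair unlinked. The pair is a possibly-confounded edge $p\to q$ with $q\in F$. Choose it with $p$ latest in a topological order. By (∗), some other client of its block is not linked to $q$. That client is in $W$, and both it and $q$ descend from $p$. This contradicts the choice of $p$.

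(b) An uncontested edge is linked in every maximal pattern, by (a) and (∗). Let $x\to y$ be contested. If some client $z$ is not linkable with $y$, take a maximal pattern with $x\sim z$. Then (P2) excludes $x\sim y$.

Otherwise there are non-linkable clients $z,z'>y$. By Lemma 5, a maximal pattern has $x\sim z$ and $y\sim z'$. Then $x\sim y$ would give $z\in N[x]\subseteq N[y]\subseteq N[z']$. □

## 5 Certifying Confounded Edges

What the data can reveal depends on whether a vertex is able to reconstruct its siblings.

**Definition 5** (Masking)**.** A sibling $v$ of $a$ is *masked from* $a$ if at least one of the following holds:

1. some parent of $v$ is not adjacent to $a$;
2. $a$ is not free in $\mathrm{sib}(v)$;
3. some parent of $v$ is a sibling of $a$ that is masked from $a$.

**Definition 6** (Witnessed edge, relay)**.** Let $x\to y$ be possibly-confounded, with block $K$. The edge and its block are *witnessed* if some vertex of $K$ is masked from a vertex of $S(K)$. A *relay* for the edge is a path $x=w_0\leftrightarrow\dots\leftrightarrow w_\ell$ such that each $w_i$ is masked from $w_{i+1}$, each of $w_1,\dots,w_\ell$ is linkable with $x$, and $w_\ell\notin\mathrm{pa}(y)$.

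Under a maximal pattern, say that $b$ *reads* $a$ if $a$ is a linked parent of $b$, or a sibling not masked from $b$. In a DAG respecting the pattern, let $L(b)$ be the set of latent variables whose children all lie in $N[b]$. It contains the latent parents of $b$, and equals that set in $G[\sim]$. The *view* of $b$ consists of the values of $L(b)$ and $\mathrm{pa}(b)$.

**Lemma 7.** *If $b$ reads $a$, then $N[a]\subseteq N[b]$. Moreover, $a$ and $\mathrm{pa}(a)$ can be computed from the view of $b$ using only the mechanisms of $\mathrm{an}(a)$.*

*Proof.* For a linked parent this is (P2). Let $a$ be an unmasked sibling. Then each parent of $a$ is a parent or an unmasked sibling of $b$.

The siblings of $a$ lie in $N[b]$ by Lemma 6(a), and its linked descendants do so by (P2). So $D=N[a]\setminus N[b]$ consists of linked parents of $a$. They are not siblings of $b$, and hence are parents of $b$. Their own parents lie in $\mathrm{pa}(a)\cap\mathrm{an}(b)\subseteq\mathrm{pa}(b)$. Also $N[D]\subseteq N[a]\subseteq D\cup N[b]$. By Lemma 3 and maximality, $D$ is empty.

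Hence $L(b)$ contains the latent parents of $a$. The second statement follows by induction along a topological order. □

The next lemma removes confounding. It extends the idea of the face-splitting rules in (Evans, 2016; Ansanelli et al., 2025).

**Lemma 8.** *Let $\sim$ be maximal, let every vertex of $B$ read every vertex of $C$, and put $D=D(C)$. Let $\Lambda$ be a set of latent variables of $G[\sim]$ whose children all lie in $B\cup D$. Let $R\subseteq B$ consist of common children of all vertices of $C$. Delete the edges from $\Lambda$ to $R$, and add a latent variable with children $B$. The new DAG dominates $G[\sim]$.*

*Proof.* Fix a model on $G[\sim]$. Let $\Theta$ be the latent variables outside $\Lambda$, and $\Theta_D$ those among them with a child in $D$. For values $\xi$ of $D\cup\mathrm{pa}(D)$ and $\theta$ of $\Theta_D$, let $E_{\xi,\theta}$ be the set of values of $\Lambda$ for which the mechanisms of $D$ agree with $\xi$. The new latent variable holds an independent draw from the law of $\Lambda$ given $E_{\xi,\theta}$, for each such set of positive probability.

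By (1) and Lemma 7, each $b\in B$ is a child of all of $\Theta_D$ and can compute $\xi$. A vertex of $R$ obtains $\xi$ from its observed parents alone. Let each $b\in B$ run its old mechanism, with the draw indexed by $(\xi,\theta)$ in place of $\Lambda$. Leave all other mechanisms unchanged. Since $B\cap\mathrm{an}(C)=\emptyset$, the computation of $\xi$ remains correct.

Fix $\Theta$ and a configuration $\zeta$ of $V$. If a mechanism outside $B\cup D$ disagrees with $\zeta$, both models give it probability zero. Otherwise let $E$ be the set above that corresponds to $\zeta$, and let $F$ be the set of values of $\Lambda$ for which the old mechanisms of $B$ agree with $\zeta$. The old probability is $\Pr(E\cap F)$ and the new one is $\Pr(E)\Pr(F\mid E)$. □

In the opposite direction, a masked vertex can be given a bit that its sibling cannot learn.

**Lemma 9.** *Let $v$ be masked from $a$, and let $\approx$ be a maximal pattern. There are a vertex $u\notin\mathrm{pa}(a)\cup\{a\}$ and random bits $\sigma(p)$, $p\in V$, such that, with $Z=\mathrm{an}(\{u,a\})\setminus\{u\}$:*

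*(i) $G[\sim]$ generates $\sigma$, for every pattern $\sim$;*

*(ii) $v\notin Z$, and $\sigma(v)$ is a fair bit that is independent of $\sigma(Z)$ and determined by $\sigma(Z\cup\{u\})$;*

*(iii) in every DAG respecting $\approx$, the set $Z$ d-separates $u$ from $L(a)$.*

*Proof.* Unfolding Definition 5 gives a path $v_k\to\dots\to v_0=v$ of siblings of $a$, where $v_k$ satisfies condition 1 or 2. By (P2), two non-linkable descendants of $a$ cannot both be linked to $a$. So one of the following cases holds. Bits not mentioned are zero.

*Case 1: there is an edge $u*\!\!\to v_k$ with $u\ne a$, $u\not\approx a$ and $u\notin\mathrm{pa}(a)$.* Give $u,v_k,\dots,v_0$ one common fair bit. No $v_i$ is an ancestor of $u$ or $a$, so (i) and (ii) hold.

*Case 2: a sibling of $v_k$ has a pure-causal edge into $a$.* By (F1) there is a path $u=u_0*\!\!\to u_1\leftrightarrow\dots\leftrightarrow u_r\leftrightarrow v_k\leftrightarrow a$, with $u_1,\dots,u_r\in\mathrm{pa}(a)$ and $u$ not adjacent to $a$. This path is not inducing, so $v_k$ is not an ancestor of $u$. Hence no $v_i$ is in $Z$. Take independent fair bits $s_0,\dots,s_r$. Put $\sigma(u)=s_0$, $\sigma(u_j)=s_{j-1}\oplus s_j$ for $j\ge1$, and $\sigma(v_i)=s_r$. Again (i) and (ii) hold.

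For (iii), take a path from $u$ to $L(a)$ that is d-connecting given $Z$. Its observed interior vertices lie in $Z$, so they are colliders. Its last observed vertex lies in $N[a]$. Lemma 2(b) then gives $u\approx a$ or $u\to a$, which is false in both cases. □

**Lemma 10.** *Let $w_0\leftrightarrow\dots\leftrightarrow w_\ell\leftrightarrow y$, $\ell\ge1$, be a path whose vertices form a clique of a pattern $\sim$. Suppose each $w_i$ with $i<\ell$ is a parent of $y$ and is masked from $w_{i+1}$. Let $G'$ respect a maximal pattern $\approx$ under which $w_j$ reads $w_i$ whenever $j\ge i+2$. If $G'$ dominates $G[\sim]$, then $w_0$ and $y$ share a latent parent in $G'$.*

*Proof.* **The distribution.** For $i<\ell$, take independent families $\sigma_i$ from Lemma 9, applied to $w_i$, $w_{i+1}$ and $\approx$. Put $t_i=\sigma_i(w_i)$ and $t_\ell=1$. Let $\lambda$ be independent of these and uniform on $\{1,\dots,q\}$.

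Each vertex outputs its $\ell$ bits and a *payload*. The payload is $t_i\lambda$ at $w_i$, is $\lambda$ at $y$, and is zero elsewhere. The DAG $G[\sim]$ generates this distribution, with $\lambda$ held by a latent parent of the clique.

Suppose $G'$ generates it with no common latent parent of $w_0$ and $y$. By Lemma 9(ii), $t_i$ is independent of the outputs on the corresponding set $Z$, and is determined by them and the output of $u$. With (iii) and $\mathrm{pa}(w_{i+1})\subseteq Z$, this gives:
$$t_i\text{ is independent of the view of }w_{i+1}.\tag{2}$$

Let $H$ be the set of latent parents of $y$ in $G'$. Define
$$E_j=\{t_0=\dots=t_{j-1}=0,\ t_j=1\},\qquad \varepsilon_j=\sup_f\Pr(E_j,\ f(H)=\lambda),$$
and put $\varepsilon_{-1}=1/q$. Let $c=2^{n\ell}$, the number of settings of all the bits. On $E_\ell$ the parents of $y$ have zero payload, so $\lambda$ equals one of $c$ fixed functions of $H$. Hence
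$$\varepsilon_\ell\ge2^{-\ell}/c.\tag{3}$$

**Bounding $\varepsilon_j$.** Let $L$ be the set of latent parents of $w_0$ if $j=0$, and let $L=L(w_j)$ otherwise. Put $J=L\cap H$. We first claim that every function $g$ satisfies
$$\Pr(E_j,\ g(J)=\lambda)\le\varepsilon_{j-1}.\tag{4}$$
For $j=0$, the set $J$ is empty and (4) is clear. For $j\ge1$, consider the event
$$F=\{t_0=\dots=t_{j-2}=0,\ t_j=1,\ g(J)=\lambda\}.$$
It is determined by the view of $w_j$, because $w_j$ reads $w_0,\dots,w_{j-2}$ and outputs $\lambda$ when $t_j=1$. By (2), $\Pr(F,t_{j-1}=0)=\Pr(F,t_{j-1}=1)$. The left side is the probability in (4), and the right side is at most $\varepsilon_{j-1}$.

Neither $y$ nor a later $w_i$ is a parent of $w_j$. So on $E_j$ the parents of $w_j$ have zero payload, and $\lambda$ equals one of $c$ fixed functions of $L$.

Fix $f$ and $\delta>0$. Given $J$, call a value *heavy* if $f(H)$ takes it with conditional probability at least $\delta$. There are at most $1/\delta$ heavy values, so (4) gives $\Pr(E_j,\ \lambda\text{ heavy})\le\varepsilon_{j-1}/\delta$. The law of $H$ given $L$ is its law given $J$. So $f(H)$ equals a non-heavy value of one of the $c$ functions with probability at most $c\delta$. Therefore
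$$\varepsilon_j\le\varepsilon_{j-1}/\delta+c\delta\quad\text{for all }\delta>0,$$
which gives $\varepsilon_j\le2\sqrt{c\,\varepsilon_{j-1}}$.

Since $c$ and $\ell$ do not depend on $q$, this contradicts (3) for large $q$. □

For $\ell=1$ the reading hypothesis is vacuous, and we obtain:

**Corollary 1.** *If a DAG respecting a maximal pattern $\approx$ dominates $G[\sim]$, then every witnessed edge linked by $\sim$ is linked by $\approx$.*

**Theorem 1.** *An edge $x\to y$ is certifiably confounded if and only if it is possibly-confounded and has a relay.*

*Proof.* **If.** Take a shortest relay, and let $K$ be the block. Then $w_0,\dots,w_{\ell-1}\in K$ and $w_\ell\in S(K)$. We claim that, for $j\ge i+2$, either $w_i\to w_j$ is a possibly-confounded edge or $w_i$ is a sibling not masked from $w_j$.

Use downward induction on $j$. Fix a maximal pattern linking $w_0$ and $w_j$, and consider $i=0,\dots,j-2$ in turn, with $w_i$ known to be linked to $w_j$.

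The edge cannot be $w_j\to w_i$. For $j=\ell$, this would make $w_\ell$ an ancestor of its sibling $y$. For $j<\ell$, the vertex $w_i$ is a parent or an unmasked sibling of $w_{j+1}$, so none of its parents is a sibling masked from $w_{j+1}$. Also $w_i$ is not masked from $w_j$, since the relay is shortest. So $w_j$ reads $w_i$, and Lemma 7 links $w_j$ to $w_{i+1}$. This proves the claim.

The vertices $w_0,\dots,w_\ell,y$ are thus pairwise linkable. By Lemma 5 they form a clique of some pattern $\sim$. Let $G'$ be an extension dominating $G[\sim]$, and let $\approx$ be a maximal pattern that it respects.

Every directed edge $w_i\to w_j$ is witnessed, since the relay from $w_i$ leaves $\mathrm{pa}(w_j)$ by a masked step, at $w_{j-1}$ at the latest. By Corollary 1, $\approx$ links these edges. So Lemma 10 applies, and $x\to y$ is confounded in $G'$. Lemma 1 completes this direction.

**Only if.** A pure-causal edge is never confounded. Suppose $x\to y$ is possibly-confounded and has no relay. It suffices to dominate each maximal extension $G[\sim]$ with $x\sim y$ by an extension in which the edge is pure.

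Let $C$ be the set of vertices reachable from $x$ inside $N[x]$, by steps from a vertex to a sibling from which it is masked. As there is no relay, $C\subseteq\mathrm{pa}(y)$. Put $B=N[x]\setminus D(C)$, so $y\in B$.

If $b\in B$ is linked to $w\in C$, then $b$ reads $w$, since otherwise $b\in D(C)$. By Lemma 7 it is then linked to the siblings of $w$ in $C$. Starting from $x$, we find that $b$ reads all of $C$. In particular $N[x]\subseteq N[b]$, so $B$ is a clique.

Apply Lemma 8 with $\Lambda$ the latent parents of $x$ and $R=\{y\}$. The new DAG respects $\sim$, and in it $x$ and $y$ share no latent parent. A sibling of $y$ either lies in $B$, or lies outside $N[x]$ and keeps its common latent parents with $y$. By Lemma 2(c), the new DAG is an extension. □

## 6 Certifying Pure and Direct Edges

**Lemma 11.** *Let $\sim$ be maximal, and let $\sim'$ result from releasing an unwitnessed block $K$. Then $G[\sim']$ dominates $G[\sim]$.*

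*Proof.* Put $B=N[K]\setminus D(K)$. Since $K$ is unwitnessed, a vertex of $B$ reads every vertex of $K$ to which it is linked. By Lemma 7 and the connectivity of $K$, it reads all of $K$, and $B$ is a clique. Apply Lemma 8 with $C=K$, with $\Lambda$ the latent parents of $D(K)$, and with $R$ the linked clients. The new DAG respects $\sim'$. □

**Theorem 2.** *For maximal patterns $\sim$ and $\approx$, the following are equivalent:*

1. *$G[\approx]$ dominates $G[\sim]$;*
2. *the two patterns link the same witnessed edges;*
3. *$G[\approx]$ and $G[\sim]$ generate the same distributions.*

*Proof.* Condition 2 is symmetric, so it suffices to prove that 1 and 2 are equivalent.

Assume 1. Corollary 1 gives one inclusion in 2. Suppose a witnessed edge $x\to y$, with block $K$, is linked by $\approx$ but not by $\sim$. Choose it with $x$ latest in a topological order. By (∗), some client $z\ne y$ has $x\sim z$ and $y\not\sim z$. Corollary 1 gives $x\approx z$, and (P2) gives $y\approx z$. So $y$ and $z$ are joined by a possibly-confounded directed edge, say $p\to p'$.

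Let $v\in K$ be masked from $a\in S(K)$. Since $v\to p\leftrightarrow a$, the vertex $p$ is masked from $a$. Since $a\leftrightarrow p'$, the vertex $a$ lies outside the block of $p\to p'$. So this edge is witnessed, and it is linked by $\approx$ but not by $\sim$. As $p>x$, this is a contradiction.

Assume 2. Run Lemma 5 from $\sim$, with $E$ the set of links of $\approx$. Its hypothesis holds by (P2). Suppose the current maximal extension dominates $G[\sim]$. By the first part, its pattern agrees with $\sim$, and hence with $\approx$, on witnessed edges. So the next block released is unwitnessed, and Lemma 11 shows that the step preserves dominance. The final pattern contains $\approx$ and therefore equals it. □

This solves Problem 2.

**Corollary 2.** *$M$ has a universal extension if and only if no edge is both witnessed and contested.*

*Proof.* A universal extension can be taken maximal. By Theorem 2, one exists exactly when all maximal patterns agree on witnessed edges. Every witnessed edge is linked by some maximal pattern, so Lemma 6(b) gives the result. □

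**Theorem 3.** *An edge $x\to y$ is certifiably pure if and only if it is pure-causal, or is both witnessed and contested.*

*Proof.* We may assume the edge is possibly-confounded.

**If.** By Lemma 6(b), some maximal pattern has $x\not\sim y$. Let an extension $G'$ dominate $G[\sim]$ and respect a maximal pattern $\approx$. Theorem 2 gives $x\not\approx y$, so the edge is pure in $G'$.

**Only if.** Let $\sim$ be any maximal pattern. If the edge is uncontested, it is confounded in $G[\sim]$. If it is unwitnessed, release its block and then link $y$ to that block by Lemma 4(b). By Lemma 11, the resulting extension dominates $G[\sim]$, and the edge is confounded in it. □

**Theorem 4.** *An edge $x\to y$ is certifiably direct if and only if it is the only directed path from $x$ to $y$ in $M$, or is certifiably pure. No edge is certifiably indirect.*

*Proof.* **If.** In the first case, every extension needs the edge for $x$ to be an ancestor of $y$. In the second, Lemmas 1 and 2 give a $G[\sim]$ such that the edge is pure in every dominating extension $G'$. We argue as in (Evans, 2012). The DAG $G[\sim]$, and hence $G'$, generates the distribution in which $x=y$ is a fair bit and all other variables are constant. Without the edge, $x$ and $y$ would be functions of disjoint sets of latent variables, and so independent.

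**Only if.** Suppose neither condition holds. Then every extension is dominated by some $G[\sim]$ with $x\sim y$. There, all observed and latent parents of $x$ are parents of $y$. So $y$ can recompute $x$, and deleting $x\to y$ loses no distribution (Henson et al., 2014; Evans, 2016). The other directed path preserves the ancestor relation, so the result is an extension by Lemma 2(c).

The last statement holds because every extension is dominated by some $G[\sim]$, which contains all directed edges of $M$. □

**Algorithm 1** Find Certifiable Labels (MAG $M$)

```
1: Find the possibly-confounded edges and tabulate the linkable pairs
2: for each v in topological order and each sibling a of v do
3:     Decide whether v is masked from a
4: for each possibly-confounded edge x → y do
5:     Compute its block and the clients of the block
6:     if it has a relay then mark it certifiably confounded
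7:     if it is witnessed and contested then mark it certifiably pure
8: Mark all pure-causal edges certifiably pure
9: Mark x → y certifiably direct if it is certifiably pure
   or is the only directed path from x to y
```

**Theorem 5.** *Algorithm 1 solves Problem 1 in $O(n^2m)$ time.*

*Proof.* Correctness follows from Theorems 1, 3 and 4. Line 1 uses (F1). One test of freeness, one block and one set of clients each take $O(n^2)$ time. A relay is found by a graph search along masked steps among the vertices linkable with $x$. Line 9 needs one search per edge. Each of these operations is performed $O(m)$ times. □

## 7 Examples

**A confounded edge.** Let $M_1$ have the edges $u\to x\to y$, $u\to y$ and $x\leftrightarrow a\leftrightarrow y$. The edge $x\to y$ is possibly-confounded, and $x\leftrightarrow a$ is a relay. For binary variables, every extension in which the edge is pure satisfies
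$$\begin{aligned}P(x{=}1\mid u{=}1)\,P(x{=}y{=}0\mid u{=}0)\le{}&P(x{=}1,a{=}0\mid u{=}1)+P(a{=}1)\\&-P(x{=}0,y{=}a{=}1\mid u{=}0).\end{aligned}\tag{5}$$

To see this, note that $u$ and $a$ share no latent parent. Draw the latent parents of $a$ once. Draw the other latent variables twice, independently, conditional on $u=1$ and on $u=0$. Let $g$ be the value of $x$ in the first copy. Let $h$ be the output of the mechanism of $y$ at $u=x=0$ in the second. Purity makes $g$ and $h$ independent, so
$$\Pr(g=1)\Pr(h=0)\le\Pr(g=1,a=0)+\Pr(h=0,a=1),$$
which implies (5).

Now take independent fair bits $u$ and $\lambda$, and put $x=u\lambda$ and $y=a=\lambda$. The left side of (5) is $1/4$ and the right side is $0$.

**A pure and direct edge.** Add to $M_1$ a path $x\to w\to y$, and a vertex $z$ with $u\to z$, $x\to z$ and $a\leftrightarrow z$. The edge $x\to y$ is now both possibly-confounded and possibly-indirect. It is witnessed, and it is contested because the clients $y$ and $z$ are not adjacent. So it is certifiably pure and certifiably direct, and this MAG has no universal extension.

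## 8 Conclusion

Given a MAG, observational data can sometimes settle the labels possibly-confounded and possibly-indirect without parametric assumptions. We have characterized the edges for which this is possible and shown how to find them in polynomial time. For every other edge, no observational distribution on finite state spaces can prove the property in question.

Our results assume that the MAG is known and that there is no selection bias. The general certificates also use large state spaces, and we do not know whether binary variables always suffice.
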